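# On the Approximation Ratio of Iterated Rounding Strategies for Crossing Supermodular Directed Network LPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gabow proved that iterated rounding covers a crossing supermodular function by directed edges within factor 3. He left open whether a better choice of the variables to round gives factor 2. We rule this out for two broad classes of strategies. First, if the LP solver may return any optimum extreme point, every strategy that rounds only variables of value at least τ, where 1/4 < τ ≤ 1/3, has ratio at least 1/(1−2τ). This exceeds 2, and it equals 3 at τ = 1/3. Second, for every solver, a strategy that rounds variables in order of value and has some positive threshold has ratio at least 3. On mixed graphs its ratio is unbounded. The strategies may use unlimited computation and prune their output optimally, but they may not discard variables between iterations.

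## 1 Introduction

An iterated rounding algorithm repeatedly solves a linear program and rounds up some large variables. The standard analysis ignores which large variables are chosen. For directed network design this analysis gives ratio 3, although the integrality gap is at most 2. It is natural to hope that a careful choice recovers the difference. This paper constructs instances where every choice among the large variables fails.

### Previous Work

Jain introduced iterated rounding to get a 2-approximation for undirected Steiner networks [6]. Melkonian and Tardos applied it to directed graphs with crossing supermodular requirements [9]. They proved ratio 4 and conjectured ratio 2. Gabow showed that every nonzero extreme point has a coordinate of value at least 1/3, which gives ratio 3 [3].

Gabow also constructed extreme points with all coordinates 1/3, where rounding every largest coordinate at once loses a factor 3. On mixed graphs he showed that the same rule has unbounded ratio. These are the closest results to ours, and we use both examples as components. In each of them, however, the support of the extreme point contains an essentially optimum integral solution. A strategy that selects the right variables loses almost nothing. Gabow therefore left open whether some other strategy has ratio 2.

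Other methods do reach 2. Melkonian and Tardos [9] obtain that ratio, relative to the LP, from two applications of Frank's theorem on intersecting families [2]. For strong connectivity, Hajiaghayi and Yun recently went slightly below 2 [4], and the integrality gap is at least 3/2 [8]. So an integrality gap example cannot answer Gabow's question. We know of no earlier lower bound above 2 for strategies that are free to choose among the large variables.

### Our Results

Our main result concerns strategies that round only coordinates of value at least τ, for 1/4 < τ ≤ 1/3. We construct instances, and a choice of optimum extreme points, that force every such strategy to ratio arbitrarily close to 1/(1−2τ) (Theorem 4.1). Hence every strategy with threshold 1/3 has worst-case ratio exactly 3, and no threshold above 1/4 permits ratio 2. The instances are k-edge connectivity augmentation problems with large k. They contain edges of cost 0, and the proof uses the solver's freedom to break ties.

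The second result holds for every solver, with positive costs, for every k ≥ 2. Fix σ with 1/3 < σ ≤ 1/2. Suppose a strategy has some positive threshold, however small, and never rounds a coordinate below σ while leaving one of value at least σ. Then its ratio is at least 1/σ (Theorem 5.1). If it always rounds in order of value, its ratio is at least 3. On mixed graphs σ can be arbitrarily small, so the ratio is unbounded (Theorem 6.1).

All these bounds survive optimal pruning of the output. Some threshold is then necessary, since by [9] the support of an LP optimum contains a 2-approximate solution. We do not treat k = 1, or algorithms that delete edges of value 0 between iterations. Arbitrary strategies with threshold at most 1/4 also remain open.

Section 2 defines the model. Section 3 gives an instance where the LP keeps recommending an overpriced edge. It relies on a few coordinates of value 1/3, and a strategy could escape by rounding those. Sections 4 and 5 give two ways to hide these coordinates. Section 6 treats mixed graphs.

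### Terminology

Parallel edges are allowed. We write ρ(S) for the set of edges entering S, and x(F) for the sum of x_e over e ∈ F. OPT is the minimum cost of an integral solution. The *k-EC augmentation problem* asks for a cheapest multiset of candidate edges that makes a given graph k-edge connected.

## 2 Rounding Strategies and Tree Instances

Let f be an integral crossing supermodular function on a crossing family 𝒞. We use the cut covering LP of [3, 9], without upper bounds:

(LP)  minimize c·x subject to x(ρ(S)) ≥ f(S) for S ∈ 𝒞, and x ≥ 0.

In each iteration a *solver* returns an optimum extreme point x of the current LP. A *strategy* then *buys* a nonempty set of edges of positive value. A bought edge is fixed at ⌈x_e⌉, its variable is removed, and the requirements are reduced accordingly. The process ends when no requirement is positive.

The strategy may be randomized and may know the whole instance and the solver. The *pruned cost* of a run is the least cost of a feasible integral solution that uses only bought edges.

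**Definition 2.1** A strategy *has threshold τ* if it buys only edges with x_e ≥ min{τ, ‖x‖∞}. It *respects level σ* if, whenever it buys an edge of value less than σ, it buys all edges of value at least σ in the same iteration. It is *monotone* if it respects every level.

For example, on directed graphs the following rules are monotone with threshold 1/3: buy one largest edge, buy all largest edges, or buy all edges of value at least 1/3.

A *tree instance* consists of an oriented tree and a set of candidate edges on its vertices. The arcs of the tree are called *gates*, and each has a requirement. An edge *crosses* gate uv if the tree path from its tail to its head goes from u to v. A path going from v to u does not cross that gate. The *load* of a gate is the total value of the edges crossing it. Each load must be at least the requirement. With unit requirements this is the directed tree augmentation problem of [10].

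**Proposition 2.2** *A tree instance with requirements in {1, …, r} is an instance of (LP). For every k ≥ 2r it is a k-EC augmentation problem with the same feasible region.*

**Proof:** For a gate uv, let S be the component containing v when uv is deleted. The load of uv is x(ρ(S)). No two such sets cross, so any requirements on them are crossing supermodular.

For the second claim, replace a gate uv of requirement r′ by k−r′ copies of uv and k copies of vu. Its set S has in-degree k−r′, and the complement has in-degree k. Every other nonempty proper set has at least two tree edges on its boundary, so its in-degree is at least 2(k−r) ≥ k. □

An *in-leaf at v* is a new vertex w with gate vw. An *out-leaf at v* is a new vertex w with gate wv. We use the same name for a leaf and its gate, even if further vertices are later attached to w. Moving the head of an edge from v to an in-leaf at v makes the edge cross that leaf and changes no other crossing. The same holds for tails and out-leaves.

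## 3 The Rental Example

Throughout, D is a power of 3. We first show how to simulate the requirement 1/D.

Call a tree instance with unit requirements *rigid* if the equations "every load is 1" have a unique solution z, and z is positive. Let c⁰_e be the number of gates crossed by e. The constraint matrix A has full column rank, so for some κ > 0 every feasible x satisfies

c⁰·(x−z) = ‖A(x−z)‖₁ ≥ κ‖x−z‖₁.  (1)

We use the following fact from Gabow's generic example [3]. *There is a digraph with a laminar family ℐ ∪ 𝒪 for which the equations "in-degree 1 for each set of ℐ, out-degree 1 for each set of 𝒪" have the unique solution z ≡ 1/3.* The usual tree representation of a laminar family [1] turns this into a rigid instance Z₃. A set in both ℐ and 𝒪 becomes two consecutive gates.

Suppose a rigid instance has a *marked* edge. To *graft* it on a gate uv of another instance, identify the head of the marked edge with u, and then move that one head to v. The marked edge now crosses uv as well. No other crossing changes.

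**Lemma 3.1** *There is a rigid instance Z_D whose values are multiples of 1/D and at most 1/3, with a marked edge of value 1/D.*

**Proof:** Mark any edge of Z₃. To get Z_{3D}, graft D−1 copies of Z_D on every gate of Z₃. Each copy is determined by its own equations. The remaining equations are those of Z₃ with right-hand side 1/D. So the edges of Z₃ get value 1/(3D), and we mark one of them. □

**Lemma 3.2** *Let I be a tree instance with unit requirements, except for some* short *gates of requirement 1/D. Suppose each short gate is crossed by an edge of cost at most π, where π > 0. Raise each short gate's requirement to 1 and graft D−1 copies of Z_D on it. Call the new edges* constants.

*The constants can be given positive costs, totalling O_D(π) per short gate, with the following property. After any edges of I are bought, a vector is optimum exactly when the constants take their values in Z_D and the other coordinates are optimum for the residual of I.*

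**Proof:** Give each copy the costs (2π/κ)c⁰. Suppose the constants of a feasible vector are at ℓ₁-distance Δ from their values in Z_D. Resetting them saves at least 2πΔ by (1). The short gates lose at most Δ load in total. Those not crossed by a bought edge can be repaired at total cost at most πΔ. So every optimum has Δ = 0, and then the remaining constraints are those of I. □

The *rental example* has integer parameters q < D and n, and prices w₁, …, w_n. Put B = q + 1/2. The tree is a path v₀, …, v_n, where gate i is v_{i−1}v_i and has requirement 1. There are two kinds of edges.

- The *rent edge* s_i is parallel to gate i and costs w_i.
- The *long edge* ℓ_i, for 1 ≤ i < n+D, goes from v_{max(i−D,0)} to v_{min(i,n)}. It costs B if i < n. If i ≥ n it costs B+1, and its head is moved to its own in-leaf of requirement 1/D.

We apply Lemma 3.2 to these D leaves. Gate i is crossed by s_i and by ℓ_i, …, ℓ_{i+D−1}. Buying every D-th long edge, the last D long edges and all constants shows that

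OPT ≤ Bn/D + O_D(1).  (2)

The choice between the two kinds of edges is the rent-or-buy tradeoff of the ski rental problem (see [7]). We will use prices near 1 and force the strategy to rent almost every gate. The ratio then approaches D/B.

We model a satisfied gate by setting its price to 0. We also put w_i = 0 for i ≤ 0.

**Lemma 3.3** *Let P ≤ n−D and W = Σ_{P−D<i<P} w_i. Assume that*

*(a) any D consecutive indices less than P have total price less than B;*

*(b) W < B ≤ W + w_P;*

*(c) w_j ≤ w_i whenever j < i and P ≤ i.*

*Then the following vector is optimum:*

x(ℓ_i) = 0 and x(s_i) = min{1, (P−i)/D} for i < P;
x(ℓ_i) = 1/D and x(s_i) = 0 for i ≥ P.

*If the inequalities in (b) and (c) are strict, every optimum has these rent values for all i > P−D with w_i > 0.*

**Proof:** By Lemma 3.2 we may ignore the constants and use the requirements 1/D. Define dual values y_i = w_i for i < P, y_P = B−W, and y_i = y_{i−D} for P < i ≤ n.

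By (b) and (c), y_i ≤ w_i for all i. The gates crossed by ℓ_i have dual sum less than B if i < P, exactly B if P ≤ i < n, and at most B if i ≥ n. In the last case give the leaf of ℓ_i the positive dual value that makes ℓ_i tight. This dual is feasible. The displayed vector is feasible and complementary to it, so both are optimum.

Now assume strict inequalities and let x be any optimum. Complementary slackness gives x(ℓ_i) = 0 for i < P and x(s_i) = 0 for i ≥ P. It also makes every leaf tight, as well as every gate with y_i > 0.

Put Y_i = Σ_{j≥i} x(ℓ_j). The leaves give Y_i = (n+D−i)/D for n ≤ i ≤ n+D. If P ≤ i ≤ n and y_i > 0 then Y_i = Y_{i+D} + 1. Since y is periodic, the same formula for Y_i holds at all these indices. For P−D < i < P with w_i > 0, it holds in particular at P and at i+D. Thus x(s_i) = 1 − (Y_P − Y_{i+D}) = (P−i)/D. □

## 4 Lower Bound for Threshold Strategies

This section proves our main result.

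**Theorem 4.1** *Let 1/4 < τ ≤ 1/3 and ε > 0. There are a tree instance and a solver such that every run of every strategy with threshold τ has pruned cost at least (1/(1−2τ) − ε)·OPT. The instance is a directed k-EC augmentation problem for all sufficiently large k.*

We hide the constants by splitting them into edges of value 1/D. This creates degrees of freedom, and an extreme point needs additional equations to remove them. By Gabow's theorem, some large edges must take part. We arrange for these to be rent edges. They occur at the two ends of a "track". Buying one merely shortens the track, and the shorter track supplies the same equation.

Choose D and a multiple t of 1/D such that 1/4 < t < τ and 3 does not divide tD. By enlarging D we can take t arbitrarily close to τ. Put q = (1−2t)D, so D/3 < q < D/2.

### The Instance

Start from the rental example with all prices 1, including its constants. Gate i and its rent edge will be replaced by a structure called *stage i*.

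To *split* an edge means to replace it by D *twins* of the same cost, each with its head moved to a private in-leaf of requirement 1. Split every long edge and every constant. The private leaves of ℓ_i belong to stage min(i,n). The short gates, the gates of the grafted copies and the private leaves of the constants all belong to stage n.

The short gates, the gates of the grafted copies and the tolls defined below are called *priced*. All other gates are *unpriced*. We build the stages in the order n, n−1, …, 1. Each has a network and a path.

*The network of stage i.* This part converts edges of value t, which we call *lanes*, into edges of value 1/D, which we call *signals*. We describe its leaves together with the edges that the solver will use in them.

Choose μ ≥ 1 so that μt + 1/D is an integer. Take an out-leaf at v_i with this requirement. Place in it the tails of μ lanes and of one more edge, whose head is v_i. If the leaf is tight and the lanes have value t, the extra edge has value 1/D. It is a *primary signal*, and we call its head its *free end*.

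Given D−1 signals with free heads at a vertex v, move those heads to a new in-leaf at v of requirement 1. Add an edge from v to that leaf. Tightness makes it a signal, with its free tail at v. Symmetrically, D−1 free tails produce a signal with a free head.

The free end of a signal produced at v can be moved to a neighbor w. If the gate between them is vw, a free tail can be moved without crossing it. If the gate is wv, a free head can. By induction on distance, finitely many primary signals therefore produce a signal of either type at any vertex of a later stage. None of the signals used crosses a gate outside this network.

For each unpriced gate uv of a later stage, with requirement r, produce rD signals with free heads at u. These are the *feeders* of uv. The solver will move some of their heads to v.

Finally add a *reference leaf*, an out-leaf at v_i of requirement 1, which holds the tails of three further lanes. Choose K = K_i > 4 with K ≡ 4 (mod D) and with K at least the number of lanes used so far. The remaining lanes start at v_i. Put

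R = (K−4)t + 1 = (K−1)t + (1−3t).

This is an integer.

*The path of stage i.* The path runs left to right from v_{i−1} to v_i. It is a concatenation of M = 8DK *tracks*. Each track has L = 8D forward gates of requirement 1, called *tolls*. Each toll has *price* 1/(LM) and a parallel rent edge of that cost, which we split.

Between consecutive tolls of a track lies a *cell*, shown in Figure 1. It has path vertices u₁, u₂, u₃, u₄. Its gates u₂u₁, u₂u₃, u₄u₃ have requirements R, 1, R+1. It has out-leaves α at u₁ and δ at u₄, and in-leaves β at u₂ and γ at u₃, all of requirement 1.

```
             α          β          γ            δ
             |          ^          ^            |
             v          |          |            v
  o --toll-> u1 <--R--- u2 ---1--> u3 <--R+1--- u4 --toll-> o
```

Figure 1: A cell. The arrows are gates.

*Spare edges.* Consider every ordered pair of vertices whose edge would cross either no priced gate, or one toll and no other priced gate. Add parallel copies of that edge, with cost 0 in the first case and the price of the toll in the second. The number of copies exceeds every requirement. The lanes, the signals and the track edges defined below are all spare edges.

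Unpriced gates can be covered at no cost, so (2) still holds.

### The Solver

A toll is *open* if no bought edge crosses it. A track is *live* if it has at least two open tolls. The *current stage* p is initially 1, and it advances when it has fewer than K_p live tracks. We specify the solver while p ≤ n−2D. After that it returns arbitrary optimum extreme points.

In each live track of stage p the open tolls will be consecutive. Consider the cells between them. The rightmost is the *last* cell and the others are *full*. The *working* gates are:

- the leaves of the network of stage p, including the reference leaf;
- the open tolls of the live tracks of stage p;
- the seven gates of each full cell;
- the gates α, β, u₂u₁, u₂u₃ of each last cell.

All other gates of stages 1, …, p are *retired*. We maintain this invariant:

(∗) No twin has been bought, and no bought edge crosses a working gate or a gate of a later stage.

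Let w_i be the total price of the open tolls of stage i. Then w_i = 1 for i > p and w_p ≤ 1. An earlier stage has at most M + KL open tolls, so

w_i ≤ 1/L + K/M = 1/(4D) for i < p.  (3)

Let P be the least index with Σ_{P−D<i≤P} w_i ≥ B. By (3), P−p is q or q+1, and conditions (a)–(c) of Lemma 3.3 hold. Put σ = (P−p)/D. Since 4tD ≥ D+1,

1−2t ≤ σ ≤ 2t.  (4)

The solver returns the vector x defined in four steps. Edges not mentioned get value 0.

*(i) Twins.* Give the long edges and constants their values from Lemmas 3.2 and 3.3. In each stage i > p, give the rent edge of every toll the value x(s_i) of Lemma 3.3. Realize a value j/D by j twins of value 1/D.

*(ii) Signals.* Give every signal of the network of stage p the value 1/D. Let all feeders cross their gates, with one exception: at a private leaf whose twin is positive, one feeder does not cross.

*(iii) Track edges.* Let a prime denote the next cell to the right. Each full cell gets these edges:

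| edge | αβ | αγ | αβ′ | δβ′ | δβ | δγ | α′γ |
|---|---|---|---|---|---|---|---|
| value | 1−σ−t | t | σ−t | t | t | t | t |

The first four go forward and the last three go backward. Each last cell gets the edge αβ of value 1−σ−t.

Each live track also gets two *end edges* of value σ. One goes from the left vertex of its first open toll to β of the cell after that toll. The other goes from α of its last cell to the right vertex of its last open toll.

Distribute the live tracks among the K lanes, at least one to each. A lane becomes a sequence of backward edges of value t. It begins at its starting point in the network, visits its tracks from right to left, and ends at v_{p−1}. It arrives at a track at β of the last cell and resumes from α of the cell after the first open toll.

One further sequence of backward edges, the *thread*, has value 1−3t. It begins in the reference leaf, visits all full cells from right to left, and ends at v_{p−1}. It arrives at each full cell at γ and resumes from δ. The lanes and the thread count as track edges.

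*(iv) Fillers.* If a retired gate is still deficient, make it tight with an unbought spare edge parallel to it. Such an edge exists because the number of copies exceeds the requirement.

**Lemma 4.2** *The vector x is feasible and optimum, and every working gate is tight.*

**Proof:** In later stages, Lemmas 3.2 and 3.3 account for the priced gates, and steps (i)–(ii) cover the unpriced ones. Step (iv) covers the retired gates. The network leaves are tight by construction.

It remains to check the tracks. Adding the values in (iii) gives load 1 at each working leaf. The long edges put load 1−σ on every forward gate of the path of stage p. At a working forward gate the track edges add σ, either as one end edge or as (σ−t) + t.

A working gate u₂u₁ is crossed by the thread and by the K−1 lanes that do not visit this track. Its load is therefore R. In a full cell, u₄u₃ is crossed by those K−1 lanes, by two thread edges, and by δβ, δγ and α′γ. Its load is R + (1−3t) + 3t = R+1.

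For optimality, take any feasible vector. Merge the twins of each long edge and each constant. Let x(s_i) be the least load that the other edges put on an open toll of stage i, or 1 if no toll of that stage is open. This gives a solution of the rental example with prices w_i, at no greater cost. Our vector costs exactly the optimum given by Lemmas 3.2 and 3.3. □

**Lemma 4.3** *The vector x is an extreme point.*

**Proof:** Consider any vector that vanishes outside the support of x and is tight wherever x is. We show that it equals x.

The long edges put the same load on all forward gates of the path of stage p. So the forward track edges have the same total value at every working forward gate.

In a full or last cell, track edges of total value 1 start at α and track edges of total value 1 end at β. None starts or ends at u₁ or u₂. Hence the net flow of track edges is the same over the left toll and over u₂u₃. The forward totals agree, so the backward totals agree.

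The same argument with γ and δ compares u₂u₃ with the right toll of a full cell. In a last cell these two totals agree because no track edge has an end between them. No backward track edge has an end between two consecutive live tracks either. So the backward total has one common value Ψ over all working forward gates.

Put θ = Ψ−R. Compare the load R of u₂u₁ with the backward totals on its two sides. This shows that the backward edge leaving α and the backward edge entering β both have value θ. So every lane edge has value θ, as do all edges α′γ and δβ.

The backward track edges over a working toll are K edges of value θ and one thread edge. Every thread edge passes over such a toll, so it has value Ψ − Kθ = R − (K−1)θ. The reference leaf now gives

3θ + R − (K−1)θ = 1.

Thus (K−4)θ = R−1 = (K−4)t, and θ = t.

The network leaves next determine all signals. The private leaves then determine all positive twins, and with them the load of the long edges.

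In a full cell, compare the load R+1 of u₄u₃ with Ψ = R+t. The backward edges entering γ total 1−t, and so do those leaving δ. This determines δγ. The leaves γ and δ then determine αγ and δβ′. The tolls determine the edges αβ′ and the end edges. Each leaf α determines its edge αβ. Finally, each positive filler is determined by its own gate. □

### Proof of Theorem 4.1

By (4), both σ−t and 1−σ−t lie between 1−3t and t. Also 0 < 1−3t < t and 1/D ≤ t. So every edge other than an end edge or a filler has value less than τ. The end edges have value σ > 1/3. Hence the strategy can buy only end edges and fillers.

A filler crosses only a retired gate. Buying an end edge closes the first or last open toll of its track, and every gate it crosses becomes retired. The open tolls stay consecutive. A last cell never becomes full, so a retired gate never works again. Thus (∗) is preserved.

Each iteration buys an edge, and the run cannot end while later stages are uncovered. So eventually p exceeds n−2D, and no twin has been bought by then.

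From then on, consider a twin of ℓ_i with i ≤ n−2D. By (3) the open tolls it crosses have total price at most 1/4 < B. Replacing it by spare edges parallel to the unsatisfied gates it crosses is strictly cheaper. So it has value 0 in every optimum and is never bought.

Consequently no bought twin of a long edge crosses a toll of stages 1, …, n−3D. Any other edge crosses at most one toll and costs the price of that toll. The pruned cost is therefore at least n−3D.

By (2), as n grows the resulting bound on the ratio tends to

D/B = 1/(1 − 2t + 1/(2D)).

Take D large and t close to τ. Proposition 2.2 gives the last sentence of the theorem. □

## 5 Lower Bound for Every Solver

If a strategy respects one level, we need no help from the solver, and any positive threshold suffices.

**Theorem 5.1** *Let 1/3 < σ ≤ 1/2, τ > 0 and ε > 0. There is a tree instance with unit requirements and positive costs that has the following property. For every solver, every run of a strategy that has threshold τ and respects level σ has pruned cost at least (1/σ − ε)·OPT. The instance is a directed k-EC augmentation problem for every k ≥ 2.*

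Letting σ decrease to 1/3, and using Gabow's upper bound, gives:

**Corollary 5.2** *For directed k-EC augmentation with any k ≥ 2, every monotone strategy with a positive threshold has ratio at least 3. With threshold 1/3 the ratio is exactly 3.*

We hide the constants behind many layers of further constants. Removing one layer will force the strategy to buy a rent edge.

Fix a power m of 3 with 1/m < min{τ, σ}. Let I be a tree instance with unit requirements and positive costs, and let H be a set of its edges. To *mask* H, choose a small λ > 0 and do the following.

1. Replace each e ∈ H by m twins of cost c_e + λ.
2. Move the head of each twin to a private in-leaf of requirement 1/m, and add a *slack edge* of cost λ parallel to that leaf's gate.
3. Apply Lemma 3.2, with m in place of D and π = λ.

Call the result I′. Let H′ consist of the slack edges and the new constants. A vector of I′ *projects* to I by adding up twins and forgetting H′. An edge of H counts as bought when one of its twins is bought.

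**Lemma 5.3** *For sufficiently small λ, whatever edges have been bought, every optimum of the residual of I′ projects to an optimum of the residual of I. If no edge of H ∪ H′ has been bought, then in every optimum all twins have value at most 1/m and all edges of H′ have value at most 1/3.*

**Proof:** There are finitely many residual LPs of I. Hoffman's error bound [5] gives one κ′ > 0 such that, in each of them, every feasible x has an optimum x* with c·(x−x*) ≥ κ′‖x−x*‖₁. Take λ < κ′.

Let x be the projection of an optimum of I′. Change the values, by a total of ‖x−x*‖₁, so that they project to x*. Whenever a twin decreases, increase its slack edge equally, unless that edge is bought and the leaf is already satisfied. The result is feasible. Its cost changes by at most (λ−κ′)‖x−x*‖₁, so x = x*.

For the second claim, Lemma 3.2 fixes the new constants at values at most 1/3. A twin of value a then has a slack edge of value max{0, 1/m − a}. If the twins of e have values a₁, …, a_m, then together with their slack edges they cost

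c_e x_e + λ Σ_j max{a_j, 1/m}.

Unit requirements and positive costs give x_e ≤ 1. So the sum equals 1 for an equal split, and it exceeds 1 if some a_j > 1/m. □

**Proof of Theorem 5.1:** Take D large and q = ⌈σD⌉. Then q ≥ 2 and 2q−2 < D. Let I₀ be the rental example, with its constants, for the prices w_i = 1 + i/(2Dn). Let H₀ consist of all its edges except the rent edges.

For j = 0, …, n−1, mask H_j in I_j to get I_{j+1} and H_{j+1}. Our instance is I_n. Taking each λ small makes the total added cost negligible, so (2) still holds.

For j < n, let *layer j* be the set of twins of H_j. Let layer n be H_n. Lemma 5.3 implies two facts. Every optimum projects to an optimum of the residual of I₀. And if nothing in layers 0, …, j has been bought, where j ≥ 1, then layers below j have values at most 1/m and layer j has values at most 1/3.

Call gate i of the path *closed* if s_i has been bought and *open* otherwise. Let b be the number of closed gates, p the first open gate and P the (q+1)-st open gate. We claim that every iteration starting with P ≤ n−D preserves two properties:

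(A) Nothing in layers 0, …, n−b has been bought.

(B) Every closed gate has index at most p+q−2.

Both hold initially. Assume they hold now. By (B), all gates from P on are open, and p+q ≤ P ≤ p+2q−2 < p+D. The q open gates before P have total price strictly between q and q+1/2. So Lemma 3.3 applies with strict inequalities.

The rent edge of an open gate i < P thus has value (P−i)/D, and all later rent edges have value 0. The value is at least σ exactly when P−i ≥ q. In particular x(s_p) ≥ σ. Since the strategy respects level σ, there are two cases.

*Case 1. It buys every edge of value at least σ.* Then it buys s_p, so b increases. The threshold prevents it from buying anything in a layer below the old value of n−b. So (A) is preserved. Afterwards all open gates have index at least P−q+1, and all closed gates have index at most P−1. This gives (B).

*Case 2. It buys only edges of value at least σ.* Since σ > 1/3, it buys nothing in layers 0, …, n−b, so (A) is preserved. Suppose it buys s_i with i > p. At least q−1 gates lie strictly between i and P, and at most q−2 of them were open. So some gate after i was already closed, which gives i ≤ p+q−2. Since p cannot decrease, (B) is preserved.

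This proves the claim. An iteration increases P by at most q, so eventually n−D < P ≤ n. At that moment (B) gives p > n−2D, and (A) shows that no twin of a long edge has been bought.

From then on, each ℓ_i with i ≤ n−2D crosses only satisfied gates. It has value 0 in every optimum of the residual of I₀, so its twins are never bought. Any feasible solution made of bought edges must therefore contain s₁, …, s_{n−3D}.

The pruned cost is at least n−3D. Compare this with (2), letting first n and then D grow. Since D/B tends to 1/σ, the bound follows. Proposition 2.2 applies with r = 1. □

## 6 Mixed Graphs

In a mixed graph an undirected edge counts toward the in-degree of both sides of a cut. It therefore crosses every gate on its tree path.

**Theorem 6.1** *If undirected candidate edges are allowed, Theorem 5.1 holds for every σ with 0 < σ ≤ 1/2. Hence for every k ≥ 2, every monotone strategy with a positive threshold has unbounded ratio for mixed k-EC augmentation, for every solver and even after pruning.*

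**Proof:** We use Gabow's generic mixed example [3]. *For each h ≥ 3 there is a mixed graph on 2h vertices, containing directed edges, with a laminar family whose unit in-degree and out-degree equations have the unique solution z ≡ 1/h.* Its tree representation is a rigid instance. Mark a directed edge, and use this instance as Z_h in Lemma 3.2, for h = D and for h = m.

To mask an undirected edge, move either end of each twin to its private leaf. Proposition 2.2 and Lemma 5.3 hold with the same proofs. The edges of H′ now have value at most 1/m < σ. The proof of Theorem 5.1 used σ > 1/3 only in Case 2, to keep those edges below σ. So it applies for every σ in the stated range. □
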